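# The Mixing Time of the Gibbs Sampler for Dirichlet Process Mixtures with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mixing time of the collapsed Gibbs sampler for the Dirichlet process mixture of univariate Gaussians in which every component has its own unknown mean and variance. In this model the likelihood is unbounded, and to our knowledge no subexponential bound was available. First, we show that on $n$ points from a mixture of $k$ Gaussians with variances at least $\sigma^2$, the sampler mixes from every start within $\exp(k\sigma^{-2}\operatorname{polylog}n)$ steps. No separation is required, so the mixing time is at most quasi-polynomial for every fixed Gaussian mixture. Second, we show that for polylogarithmic $k$ this exponent is optimal up to polylogarithmic factors. Finally, we construct fixed densities of any finite smoothness for which the sampler needs $\exp(n^{\Omega(1)})$ steps at infinitely many sample sizes.

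## 1 Introduction

Fitting a mixture with an unknown number of components is a basic problem of unsupervised learning. The usual Bayesian solution places a Dirichlet process prior [1] on the mixing distribution. In the model of Escobar and West [2] (see also [3]), each component is a Gaussian whose mean and variance are drawn from a conjugate prior. Integrating out these parameters leaves a posterior distribution $\pi$ on the partitions of the data. The standard way to sample from $\pi$ is the collapsed Gibbs sampler [4, 5] (cf. Alg. 1), which reassigns one point at a time.

> **Algorithm 1.** Gibbs$(x_1,\dots,x_n,\ P)$
>
> **repeat**
> 1. Choose $i\in\{1,\dots,n\}$ uniformly at random.
> 2. Let $P_{-i}$ be the partition $P$ with $i$ removed.
> 3. Draw a new partition $P$ from $\pi(\,\cdot\mid P_{-i})$.

There are two reasons to doubt that this algorithm converges in reasonable time. It is observed to linger in local modes [6]. Moreover, a component with a small variance can attach itself to an accidental accumulation of points, and there is no upper limit on the likelihood that such components attain. In this paper we determine how many steps the algorithm needs as the number of points grows.

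**Related Work.** Petrone, Roberts and Rosenthal [7] prove that a class of Gibbs samplers for Dirichlet process mixtures is uniformly ergodic, with an explicit rate. They obtain a much better rate in one special case and leave sharper general bounds as an open problem.

More is known for finite mixtures. Tosh and Dasgupta [8] prove lower bounds for Gaussians of known variance on specially constructed point sets. Mou et al. [9] give a polynomial upper bound for a Metropolis algorithm on a tempered posterior with two symmetric components. Jonasson [10] obtains mixing times of order $n\log n$ for identifiable multinomial mixtures. Ascolani, Manildo and Zanella [11] derive a scaling limit that suggests $n^2$ steps when the sampler targets the prior. None of these results covers an unbounded number of components with unknown variances.

Our proofs use several known ideas. These are canonical paths [12], the gamma process representation of the prior [1], and the random assignment step of data augmentation [13]. Lemma 5 builds on the link between the heat flow and score matching [14, 15]. The hard instances are rapidly oscillating perturbations of a Gaussian, similar to those used for statistical query lower bounds in [16].

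**Our Contribution.** We answer the question of [7] for the collapsed sampler in the model of [2], up to polylogarithmic factors in the exponent. Over Gaussian mixtures with polylogarithmically many components and variances at least $\sigma^2$, the worst-case mixing time is $\exp(\tilde\Theta(\sigma^{-2}))$, where $\tilde\Theta$ hides powers of $\log n$. As $\sigma$ decreases, it passes from quasi-polynomial to almost exponential in $n$.

The main difficulty in the upper bound is that a starting state may fit the data much better than the true density does. We leave such a state by blurring its components while we fade them out. If the narrowest component has width $w$, blurring destroys the fit to the sampling noise at a rate of order at most $w^{-3}$, up to logarithms. It increases the log prior density at a rate of order $w^{-4}$, which pays for the loss.

## 2 The Gibbs Sampler for Gaussian Mixtures

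We first relate the sampler to random assignments for a general family of components. Then we specialize to Gaussians and state our bounds. Throughout, $n$ is sufficiently large and
$$L=200\ln n .$$
Hidden constants depend only on the hyperparameters of the prior, which are fixed.

### 2.1 Dirichlet Process Mixtures

Let $\varphi_\theta$ be the component densities, $h$ the prior density of $\theta$, and $\alpha>0$ the concentration parameter. The posterior of a partition $P$ of $\{1,\dots,n\}$ is
$$\pi(P)\propto c(P)\prod_{B\in P}M(B),$$
where
$$c(P)=\frac{\Gamma(\alpha)}{\Gamma(n+\alpha)}\prod_{B\in P}\alpha\,\Gamma(|B|),\qquad M(B)=\int h(\theta)\prod_{i\in B}\varphi_\theta(x_i)\,d\theta .$$
Note that $c$ is a probability distribution on partitions.

The mixing time $t_{\rm mix}$ is the least number of steps after which Alg. 1 is within total variation distance $1/4$ of $\pi$, from every start. For a function $F$ on partitions, let $F_i=\mathrm E_\pi[F\mid P_{-i}]$ and
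$$\mathcal E(F)=\frac1n\sum_{i}\mathrm E_\pi(F-F_i)^2,\qquad t_{\rm rel}=\sup_F\frac{\operatorname{Var}_\pi F}{\mathcal E(F)} .$$
The transition operator is an average of orthogonal projections, so the chain is reversible with nonnegative spectrum. By [17, Thm. 12.4 and Thm. 7.4],
$$t_{\rm mix}\le 1+t_{\rm rel}\ln\frac{4}{\min_P\pi(P)},\qquad t_{\rm mix}\ge\frac{\pi(S)}{4\pi(\partial S)}\quad\text{if }\pi(S)\le\tfrac12 .\tag{1}$$
Here $\partial S$ is the set of partitions outside $S$ that can be reached from $S$ in one step.

It is easier to move mixtures than partitions. An *atom* is a pair $(y,\theta)$, which stands for a component of weight $e^y$. A *configuration* $\omega$ is a finite multiset of atoms. Its density and its total weight are
$$f_\omega=\sum_{(y,\theta)\in\omega}e^y\varphi_\theta,\qquad T(\omega)=\sum_{(y,\theta)\in\omega}e^y .$$
On configurations with $r$ atoms, let $d\omega$ be Lebesgue measure divided by $r!$. For nonnegative $\Psi$, this definition gives
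$$\iint\Psi(\omega\cup\{\xi_1,\dots,\xi_r\},\xi)\,d\xi\,d\omega=\int\sum_{\xi}\Psi(\omega,\xi)\,d\omega,\tag{2}$$
where the sum is over ordered $r$-tuples of distinct atoms of $\omega$.

Let $\chi(y)=1$ for $y\ge-3L$ and $\chi(y)=(3L/y)^2$ otherwise. Put $\nu(y)=\alpha\chi(y)\exp(-ne^y)$, so that $\int\nu=O(L)$. Let $\Pi$ be the probability measure with density proportional to
$$\rho(\omega)=\prod_{i=1}^nf_\omega(x_i)\prod_{(y,\theta)\in\omega}\nu(y)h(\theta).$$
Given $\omega$, assign each $i$ independently to the atom $(y,\theta)$ with probability $e^y\varphi_\theta(x_i)/f_\omega(x_i)$. We denote the law of the resulting partition by $Q_\omega$.

**Proposition 1.** *Let $\omega\sim\Pi$ and $P\sim Q_\omega$.*

1. *The law $\tilde\pi$ of $P$ satisfies $\pi/2\le\tilde\pi\le2\pi$.*
2. *Given $P$, the atoms of the blocks $B$ are independent, with densities proportional to $e^{|B|y}\nu(y)\,h(\theta)\prod_{i\in B}\varphi_\theta(x_i)$. Independently of them, there is no further atom with probability $e^{-\int\nu}=n^{-O(1)}$.*
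3. *Every $F$ satisfies $\mathrm E_\Pi\operatorname{Var}_{Q_\omega}F\le 2n\,\mathcal E(F)$.*

*Proof.* The factors $f_\omega(x_i)$ cancel in the joint density of $\omega$ and the assignment. Applying (2) to the occupied atoms gives the second claim, and
$$\tilde\pi(P)\propto\prod_{B\in P}M(B)\int e^{|B|y}\nu(y)\,dy .$$
Without the factor $\chi$, the integral equals $\alpha\Gamma(|B|)n^{-|B|}$, which would give $\pi$. A gamma variable of shape at least 1 and rate $n$ is below $e^{-3L}$ with probability at most $ne^{-3L}$. Hence $\chi$ multiplies the product by a number in $[1/2,1]$. This proves the first claim.

Under $Q_\omega$ the assignments are independent, and $F_i$ does not depend on the assignment of $i$. The Efron–Stein inequality [18] therefore gives $\operatorname{Var}_{Q_\omega}F\le\sum_i\mathrm E_{Q_\omega}(F-F_i)^2$. Now average over $\omega$ and use $\tilde\pi\le2\pi$. ∎

### 2.2 Gaussian Components

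Let $\varphi_v$ be the centered Gaussian density of variance $v$. From now on $\theta=(m,v)$ and $\varphi_\theta(x)=\varphi_v(x-m)$. The prior is the normal-inverse-gamma density
$$h(m,v)\propto v^{-a-3/2}\exp\Big(-\frac{b+m^2/(2\gamma)}{v}\Big),\qquad a,b,\gamma>0 .$$
Given a block $B$, the precision $1/v$ is gamma distributed with shape and rate
$$a_B=a+\frac{|B|}2,\qquad b_B=b+\frac12\min_m\Big(\frac{m^2}{\gamma}+\sum_{i\in B}(x_i-m)^2\Big).$$
Given $v$, the mean is Gaussian around the minimizer, with variance at most $v$. We write $r_B=a_B/b_B$ for the expected precision. Since $\mathrm E\,e^{b_B/(2v)}=2^{a_B}$, for $t\ge0$ we have
$$\Pr(1/v>2r_B+t)\le e^{-bt/2}.\tag{3}$$

For $k\le n$ and $\sigma^2\le1$, let $\mathcal M(k,\sigma^2)$ be the set of mixtures of at most $k$ Gaussians with means in $[-\ln n,\ln n]$ and variances in $[\sigma^2,\ln n]$. The weights are arbitrary.

### 2.3 Bounds on the Mixing Time

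We state three theorems. All probabilities refer to the data, which are drawn independently from a density $f^*$. The first theorem is the upper bound.

**Theorem 1 (Upper bound).** *Let $1/n\le\sigma^2\le1$ and $f^*\in\mathcal M(k,\sigma^2)$. With probability at least $1-1/n$,*
$$t_{\rm mix}\le\exp\big(L^{O(1)}\,k/\sigma^2\big).$$

Every fixed finite Gaussian mixture lies in such a class, with constant $k$ and $\sigma$, once $n$ is large. Its mixing time is therefore at most $\exp((\ln n)^{O(1)})$. The sampler is told neither $k$ nor $\sigma$.

The second theorem shows that the dependence on $\sigma$ is correct over essentially the whole range.

**Theorem 2 (Lower bound).** *Let $L^9/n\le\sigma^2\le L^{-9}$. There is $f^*\in\mathcal M(L^5,\sigma^2)$ such that, with probability $1-O(1/n)$,*
$$t_{\rm mix}\ge\exp\big(L^{-6}/\sigma^2\big).$$

This $f^*$ has mean $o(1)$ and variance $1+o(1)$, so the data are on the standard scale. However, it depends on $n$. The third theorem uses a single smooth density.

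**Theorem 3 (Lower bound for a smooth density).** *For every integer $\beta\ge1$ there is a density $f^*$ with the following properties. The ratio $f^*/\varphi_1$ is bounded away from $0$ and $\infty$ and has $\beta$ bounded derivatives. For infinitely many $n$, with probability $1-O(1/n)$,*
$$t_{\rm mix}\ge\exp\big(L^{-8}\,n^{2/(2\beta+3)}\big).$$

### 2.4 Remarks

**Limitations.** Our bounds match only up to polylogarithmic factors in the exponent. In particular, we do not decide whether the mixing time is polynomial for a fixed Gaussian mixture. We do not know whether the factor $k$ in Thm. 1 is needed when $k$ is large. The results concern univariate data and fixed hyperparameters. We have not optimized the constants or the powers of $L$.

**Running Time.** If the size, sum and sum of squares of each block are stored, one step of Alg. 1 takes $O(n)$ arithmetic operations. Hence all three theorems also hold for the number of operations.

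### 2.5 Proof of the upper bound

Put $v_*=\min\{1,b/(4a+6)\}$. Differentiating $\ln h$ gives
$$\partial_v\ln h(m,v)\ge\frac{b}{2v^2}\qquad\text{for }v\le2v_* .\tag{4}$$
Replacing $\sigma^2$ by $v_*\sigma^2$, we may assume $v_*/n\le\sigma^2\le v_*$. We call a quantity *negligible* if it is $O(n^{-10})$. In Lemmas 1 and 2 we assume that all $x_i$ lie in $[-L,L]$.

An atom is *admissible* if
$$n^{-3}\le e^y\le n,\qquad |m|\le n^4,\qquad n^{-2}\le v\le n^6 .$$
Let $\mathcal G$ be the set of configurations that consist of between $1$ and $n$ admissible atoms.

**Lemma 1.** *In the setting of Prop. 1, $\Pr(\omega\in\mathcal G\mid P)\ge n^{-O(1)}$ for every $P$.*

*Proof.* By Prop. 1, it suffices to show that the atom of each block $B$ is admissible with probability $1-O(n^{-2})$.

The density of $e^y$ is at most twice the gamma density of shape $|B|$ and rate $n$. That distribution has mass at most $n^{-2}$ below $n^{-3}$. Its second moment is at most 2, so it has mass $O(n^{-2})$ above $n$.

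Since $r_B=O(n)$, the event $v<n^{-2}$ is covered by (3). Since $a_B\ge1/2$ and $b_B\le n^2$, we have $\Pr(v>n^6)=O(\sqrt{b_Bn^{-6}})=O(n^{-2})$. Given $v\le n^6$, the mean $m$ is Gaussian with center in $[-L,L]$ and variance at most $n^6$. So $|m|>n^4$ is exponentially unlikely. ∎

The next lemma turns paths of configurations into a bound for the sampler.

**Lemma 2.** *Let $N\le n^{O(1)}$, $1\le J\le n^2$ and $K\ge1$. Suppose that each $\omega\in\mathcal G$ is measurably assigned a sequence $\omega=\omega_0,\omega_1,\dots,\omega_N$ with the following properties.*

*(a) The configuration $\omega_j$ consists of the images of the atoms of $\omega$ under a map $\tau_j$, and of $J_j\le J$ further atoms, called fresh. The map $\tau_j$ is injective and volume preserving on admissible atoms. Neither $\tau_j$ nor $J_j$ depends on $\omega$. The fresh atoms have $|m|\le2L$, $v\ge n^{-2}$, and total weight at most $n^3$.*

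*(b) The total variation distance between $Q_{\omega_j}$ and $Q_{\omega_{j+1}}$ is at most $1/4$. So is the distance between $Q_{\omega_N}$ and $Q_{\omega'_N}$, for all $\omega,\omega'\in\mathcal G$.*

*(c) $\rho(\omega)\le K\rho(\omega_j)$ for all $j$.*

*Then $t_{\rm rel}\le Kn^{O(J)}$.*

*Proof.* Fix $F$ and write $\bar F(\omega)=\mathrm E_{Q_\omega}F$ and $V(\omega)=\operatorname{Var}_{Q_\omega}F$.

Let $\delta=n^{-10}$. Obtain $\tilde\omega_j$ from $\omega_j$ by adding an independent uniform element of $[0,\delta]$ to each coordinate of each fresh atom. For a fresh atom, this changes $\ln(e^y\varphi_\theta(x_i))$ and $\ln(\chi(y)h(\theta))$ by $O(L^2n^{-6})$. It changes $nT$ by $O(n^{-6})$. Hence $\rho(\omega)\le2K\rho(\tilde\omega_j)$, and (b) holds for the perturbed configurations with $1/2$ in place of $1/4$.

The perturbed fresh atoms have joint density at most $\delta^{-3J}$, and $\tilde\omega_j$ has at most $n+J$ atoms. Changing variables by $\tau_j$ and applying (2) gives
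$$\int_{\mathcal G}\rho(\omega)\,\mathrm E V(\tilde\omega_j)\,d\omega\le2K\int_{\mathcal G}\mathrm E[(\rho V)(\tilde\omega_j)]\,d\omega\le K'\int\rho V\,d\omega,\tag{5}$$
where $K'=2K\delta^{-3J}(n+J)^J$.

Suppose $Q$ and $Q'$ have distance at most $1/2$. Their normalized common part is bounded by both $2Q$ and $2Q'$. Comparing both means with the mean under this common part, Cauchy–Schwarz gives
$$|\mathrm E_QF-\mathrm E_{Q'}F|\le\sqrt{2\operatorname{Var}_QF}+\sqrt{2\operatorname{Var}_{Q'}F}.$$
Draw $\omega,\omega'$ independently from $\Pi(\cdot\mid\mathcal G)$. Apply this inequality along the perturbed path of $\omega$ and back along that of $\omega'$. With $z=\mathrm E_\Pi[\bar F\mid\mathcal G]$, Cauchy–Schwarz and (5) yield
$$\mathrm E_\Pi\big[1_{\mathcal G}(\bar F-z)^2\big]\le O(N^2)\,K'\,\mathrm E_\Pi V .$$
By Lemma 1 and Prop. 1,
$$\operatorname{Var}_\pi F\le2\,\mathrm E_{\tilde\pi}(F-z)^2\le n^{O(1)}\,\mathrm E_\Pi\big[1_{\mathcal G}\big(V+(\bar F-z)^2\big)\big]\le Kn^{O(J)}\mathcal E(F).\qquad∎$$

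To keep the number of fresh atoms small, we place them on grids.

**Lemma 3.** *Let $v\ge u>0$ and $\Delta=\sqrt{u/L}$, and let $t$ range over a translate of $\Delta\mathbb Z$. For all $m$ and $x$,*
$$\sum_t\Delta\varphi_{v-u/2}(t-m)\,\varphi_{u/2}(x-t)=(1\pm e^{-L})\,\varphi_v(x-m),\qquad\sum_t\Delta\varphi_{v-u/2}(t-m)=1\pm e^{-L}.$$

*Proof.* After dividing the first sum by $\varphi_v(x-m)$, both are Riemann sums of a Gaussian density in $t$ with variance at least $u/4$. By Poisson summation, such a sum differs from 1 by at most $2\sum_{j\ge1}e^{-\pi^2j^2L/2}\le e^{-L}$. ∎

Now put
$$\eta=n^{-5},\qquad g=f^*+\eta,\qquad\lambda=L/\sigma^2 ,$$
and write $g(I)=\int_Ig$. We call the data *regular* if they lie in $[-L,L]$ and, for every interval $I\subseteq[-L,L]$, the number of points in $I$ differs from $ng(I)$ by at most $\sqrt{Lng(I)}+L$. This is the only property of the data that we use.

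**Lemma 4.** *The data are regular with probability at least $1-1/n$.*

*Proof.* The mass of $f^*$ outside $[-L,L]$ is negligible. Consider the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $f^*$. By Bernstein's inequality, a count with mean $\mu$ deviates by more than $\sqrt{8\mu\ln n}+3\ln n$ with probability at most $2n^{-4}$. Every interval lies between two such intervals, the inner one possibly empty, whose expected counts differ by at most 2. Replacing $f^*$ by $g$ changes expected counts by $o(1)$. ∎

For $\omega\in\mathcal G$ and $0\le s\le\sigma^2$, define
$$f_s=g+e^{-\lambda s}(f_\omega-f^*)*\varphi_s,\qquad T_s=1+e^{-\lambda s}(T(\omega)-1).$$
This flow blurs and fades $f_\omega$ while it fades in $f^*$. The part that is faded in is essentially a positive mixture. Indeed, let $v\ge\sigma^2$. Since $\ln(\varphi_{v/2+s}(t)/\varphi_{v/2}(t))\le2t^2s/v^2$, we have
$$\varphi_{v/2}(t)-e^{-\lambda s}\varphi_{v/2+s}(t)\ge0\qquad\text{for }t^2\le Lv/2 .\tag{6}$$
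Both Gaussians in (6) have variance at most $3v/2$. So outside this interval they have mass $O(e^{-L/6})=O(n^{-33})$, and the same holds for their Riemann sums with spacing $\sqrt{v/L}$.

The following lemma is the core of the proof. It limits the rate at which the flow can lose likelihood.

**Lemma 5.** *Let the data be regular and $\omega\in\mathcal G$. Let $\sigma_s^2=\min\{\sigma^2,\,s+v_{\min}\}$, where $v_{\min}$ is the smallest variance in $\omega$. Then $f_s\ge\eta/2$ and*
$$\frac{d}{ds}\Big(\sum_{i=1}^n\ln f_s(x_i)-nT_s\Big)\ge-L^{O(1)}\sigma_s^{-3}.$$

*Proof.* **Step 1: smoothness.** By (6), $f_s-\eta$ is the difference of two Gaussian mixtures with variances at least $\sigma_s^2/2\ge n^{-2}/2$. The first has mass $O(n^2)$ and the second has mass $O(n^{-33})$. Hence $\eta/2\le f_s\le O(n^3)$.

Let $x$ be real and let $z$ be complex with $|z-x|\le\sigma_s/L$. Consider one Gaussian $(m,v)$ of these mixtures. If $(x-m)^2\le Lv$, its values at $z$ and $x$ have ratio $1+o(1)$. Otherwise both values have modulus $O(ne^{-L/4})$. It follows that
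$$|f_s(z)-f_s(x)|\le f_s(x)/2 .$$
The same argument applies to $g$, with radius $\sigma/L$.

Thus $U=\ln(f_s/g)$ extends analytically to the disc of radius $\sigma_s/L$ around each real point, and $|U|\le L$ there. By Cauchy's estimates, for $j\le3$,
$$|U^{(j)}|\le L^{O(1)}\sigma_s^{-j},\qquad|g^{(j)}|/g\le L^{O(1)}\sigma^{-j}.\tag{7}$$
Also, $\varphi_v''(t)\le(t/v)^2\varphi_v(t)$. The same case distinction then gives $g''\le\lambda f^*+\eta\le\lambda g$. Therefore
$$\kappa:=\lambda-\frac{g''}{2g}\ge\frac\lambda2 .$$

**Step 2: the derivative.** We have $\partial_sf_s=\frac12(f_s-g)''-\lambda(f_s-g)$. Substituting $f_s=ge^U$ gives
$$\partial_s\ln f_s=A+\tfrac12U'^2+\kappa\,(e^{-U}-1+U),\qquad\text{where }A=\tfrac12U''+\frac{g'}{g}U'-\kappa U .$$
Note that $gA=\frac12(gU)''-\lambda gU$. At $\pm L$ we have $g\le2\eta$, so by (7),
$$n\int_{-L}^LgA=-n\lambda\int_{-L}^LgU+o(1).$$
The mass of $f^**\varphi_s$ outside $[-L,L]$ is negligible. Using $e^U-1\ge U$, we get
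$$-nT_s'=n\lambda\int_{\mathbb R}(f_s-g)\ge n\lambda\int_{-L}^LgU-o(1).$$
The two integrals of $gU$ cancel. Let $D=\sum_i\delta_{x_i}-ng\,dx$ on $[-L,L]$. Since $e^{-U}-1+U\ge U^2/(2+|U|)$, the derivative in the lemma is at least
$$\int A\,dD+\frac1{4L}\sum_{i=1}^n\big(U'^2+\lambda U^2\big)(x_i)-1 .\tag{8}$$

**Step 3: short intervals.** Cut $[-L,L]$ into $O(L^2/\sigma_s)$ intervals with lengths between $\sigma_s/(8L)$ and $\sigma_s/(4L)$. It suffices to show that each interval $I$ contributes at least $-L^{O(1)}\sigma_s^{-2}$ to (8).

Let $p$ be the Taylor polynomial of $U$ of degree $\lceil L\rceil$ at the midpoint of $I$. By Step 1, $U-p$ and its first three derivatives are $O(n^{-100})$ on $I$. Put
$$\mu=ng(I),\qquad q=\max_I\,(p'^2+\lambda p^2).$$
We use Markov's polynomial inequality [19]: a polynomial $R$ of degree $d$ satisfies $\max_I|R'|\le2d^2|I|^{-1}\max_I|R|$. Together with the definition of $q$, it gives on $I$
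$$|p|\le\sigma\sqrt q,\qquad|p^{(j)}|\le L^{O(1)}\sqrt q\,\sigma_s^{1-j}\quad(j=1,2,3).$$
By the bounds on $g$ in (7) and $\sigma_s\le\sigma$, the quantity $\max_I|A|+\int_I|A'|$ is at most $L^{O(1)}\sqrt q/\sigma_s$ plus a negligible term. Integration by parts and regularity now give
$$\Big|\int_IA\,dD\Big|\le L^{O(1)}(\sqrt\mu+1)\frac{\sqrt q}{\sigma_s}+1 .\tag{9}$$
By (7), $q\le L^{O(1)}\sigma_s^{-2}$. So (9) settles the case $\mu\le L^6$.

Suppose $\mu>L^6$. By Markov's polynomial inequality, $p'^2+\lambda p^2\ge q/2$ on a subinterval $I'$ of length $|I|/(20L^2)$. Since $g$ varies by a factor of at most 3 on $I$, we have $ng(I')\ge\mu/(60L^2)$. By regularity, $I'$ contains at least $\mu/(120L^2)$ points. The contribution of $I$ is therefore at least
$$L^{-O(1)}\mu q-L^{O(1)}\frac{\sqrt{\mu q}}{\sigma_s}-2\ \ge\ -L^{O(1)}\sigma_s^{-2},$$
where we minimized over $\sqrt{\mu q}$. ∎

*Proof of Theorem 1.* Assume that the data are regular, and write $f^*=\sum_jw_j\varphi_{(m_j,v_j)}$. We construct the paths required by Lemma 2. Fix $\omega\in\mathcal G$. Call an atom of $\omega$ *narrow* if $v\le v_*$ and *wide* otherwise. Let $f_{\rm wide}$ be the density of the wide atoms.

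**Fresh atoms.** We use three kinds.

- The *floor atom* has $\theta=(0,n^2)$ and final weight $\sqrt{2\pi}\,n\eta$. With this weight, its density on $[-L,L]$ is $(1-O(L^2/n^2))\eta$.
- Let $\Delta_0=\sqrt{v_*/L}$. For each $t\in\Delta_0\mathbb Z\cap[-2L,2L]$ there is a *copy atom* with $\theta=(t,v_*/2)$. Its weight at time $s$ is
$$\Delta_0\,e^{-\lambda s}\sum_{(y,m,v)\text{ wide}}e^y\varphi_{v+s-v_*/2}(t-m).$$
- Let $\Delta_j=\sqrt{v_j/L}$. For each $j$ and each $t\in\Delta_j\mathbb Z$ with $t^2\le Lv_j/2$ there is a *target atom* with $\theta=(m_j+t,v_j/2)$. Its weight at time $s$, which is nonnegative by (6), is
$$w_j\Delta_j\big(\varphi_{v_j/2}(t)-e^{-\lambda s}\varphi_{v_j/2+s}(t)\big).$$

Whenever copy and target atoms are present, we add $n^{-20}$ to each of their weights. In total there are $J=O(kL^2)$ fresh atoms.

Apply Lemma 3 and the tail bound after (6), and note that grid points outside $[-2L,2L]$ contribute negligibly on $[-L,L]$. Up to negligible errors on $[-L,L]$, the copy atoms then have density $e^{-\lambda s}f_{\rm wide}*\varphi_s$, and the target atoms have density $f^*-e^{-\lambda s}f^**\varphi_s$. Their total weights exceed the integrals of these functions over $\mathbb R$ by at most negligible amounts.

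**The path.** It has three phases.

1. Insert the floor atom with $y=-2n^{11}$, and raise $y$ to its final value.
2. Insert the copy and target atoms. As $r$ goes from $0$ to $2L$, replace $y$ by $y-r$ in every wide atom. Give the copy atoms $1-e^{-r}$ times their weights at time $0$. The target atoms keep their weights at time $0$.
3. As $s$ goes from $0$ to $\sigma^2$, replace every narrow atom $(y,m,v)$ by $(y-\lambda s,m,v+s)$. Give the copy and target atoms their weights at time $s$. The wide atoms stay where Phase 2 left them, with negligible weights.

**Property (a).** The narrow atoms and the wide atoms are each moved by a translation. In Phase 2, their images are separated by $v$. In Phase 3 they are separated by $y$, because the two shifts differ by at least $L$, whereas admissible values of $y$ differ by at most $4\ln n$.

**Property (b).** Admissibility gives $f_\omega(x_i)\ge\exp(-n^{11})$. So inserting the floor atom changes $Q_\omega$ by $o(1)$. Raising its $y$ by $n^{-2}$ changes the law of the partition by $O(1/n)$.

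After Phase 1, the density is at least $\eta/2$ at every data point. Consider a step that changes the terms $e^y\varphi_\theta(x_i)$ by a total of at most $n^{-7}$ for each $i$. Such a step changes the law of the partition by $O(1/n)$. The insertions and the passages between phases are steps of this kind. All terms are $n^{O(1)}$-Lipschitz in $r$ and $s$, uniformly over $\mathcal G$. Hence $n^{O(1)}$ steps suffice.

At the end, the original atoms and the copy atoms have negligible density. The remaining atoms do not depend on $\omega$. This gives the second part of (b).

**Property (c).** For any configuration $\omega'$,
$$\ln\rho(\omega')=\Big[\sum_i\ln f_{\omega'}(x_i)-nT(\omega')\Big]+\sum_{(y,\theta)\in\omega'}\ln\big(\alpha\chi(y)h(\theta)\big).$$
Each fresh atom contributes at least $-O(L^2/\sigma^2)$ to the last sum. The original atoms always have $y\ge-3L$, so $\chi=1$ for them.

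In Phases 1 and 2, the bracket is at least its initial value minus $O(1)$, and the values $h(\theta)$ of the original atoms do not change.

In Phase 3, the density at each data point is $(1+O(L^2/n^2))f_s$, and the total weight is at most $T_s+O(n^{-4})$. Moreover, $f_0\ge f_\omega$ and $T_0=T(\omega)$. It remains to bound the decrease of
$$\Phi(s)=\sum_i\ln f_s(x_i)-nT_s+\sum_{(y,m,v)\text{ narrow}}\ln h(m,v+s).$$
By (4), every term of the last sum is increasing in $s$. If $\sigma_s=\sigma$, Lemma 5 gives $\Phi'(s)\ge-L^{O(1)}\sigma^{-3}$. Otherwise, some narrow atom currently has variance $\sigma_s^2$. Then (4) and Lemma 5 give
$$\Phi'(s)\ge\frac b2\,\sigma_s^{-4}-L^{O(1)}\sigma_s^{-3}\ge-L^{O(1)} .$$
Since $s\le\sigma^2$, we conclude that $\Phi(s)\ge\Phi(0)-L^{O(1)}/\sigma$. So (c) holds with $K=\exp(L^{O(1)}k/\sigma^2)$.

Lemma 2 now gives $t_{\rm rel}\le\exp(L^{O(1)}k/\sigma^2)$. For data in $[-L,L]$, all values $|\ln M(B)|$ and $|\ln c(P)|$ are at most $n^{O(1)}$. There are at most $n^n$ partitions, so $\ln(1/\min_P\pi(P))\le n^{O(1)}$. The theorem follows from (1) and Lemma 4. ∎

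### 2.6 Proof of the lower bounds

Here we keep the parameters of the blocks. Let $W$ be the measure on pairs $(P,(\theta_B)_{B\in P})$ with density
$$c(P)\prod_{B\in P}h(\theta_B)\prod_{i\in B}\varphi_{\theta_B}(x_i).$$
Its marginal on partitions is proportional to $\pi$. We first bound $W$ from below.

**Lemma 6.** *Let the data lie in $[-L,L]$, let $v_0\ge1/n$, and let $f\in\mathcal M(k,v_0)$. Then*
$$W(\text{all variances are at least }v_0)\ge e^{-O(kL^2/v_0)}\prod_if(x_i).$$

*Proof.* Write $f=\sum_jw_j\varphi_{\theta_j}$ and expand $\prod_if(x_i)$ as a sum over labelings $z\in\{1,\dots,k\}^n$. Let $z$ have counts $n_j$ and partition $P$. A multinomial probability is at most 1, so
$$\prod_jw_j^{n_j}\le\frac{\prod_jn_j!}{n!}\le n^{O(k)}c(P).$$
Restrict the parameter of the block with label $j$ to $\theta_j+[0,n^{-10}]^2$. Each such square has prior mass at least $e^{-O(L^2/v_0)}$. On the product of these squares, the likelihood is at least $\frac12\prod_i\varphi_{\theta_{z_i}}(x_i)$. Now sum over $z$, and note that each partition arises from at most $k^k\le n^k$ labelings. ∎

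For a positive density $p_0$, a scale $u>0$ and $0<\varepsilon\le1/3$, define the density
$$p_1(x)=p_0(x)\big(1+\varepsilon\cos(x/\sqrt u)\big)/Z,\tag{10}$$
where $Z$ normalizes. Components much wider than $\sqrt u$ gain nothing from the oscillation. The sampler must therefore pay the prior cost of a narrow component before it receives any reward. The next lemma makes this precise. We call a density *close* to a class if it is within total variation distance $n^{-4}$ of a member.

**Lemma 7.** *Let $p_0$ be close to $\mathcal M(k_0,v_0)$ and let $p_1$ be close to $\mathcal M(k_1,u/2)$. Assume*
$$\frac{k_0}{v_0}\le\frac1{L^7u},\qquad\frac{k_1}{u}\le\frac{n\varepsilon^2}{L^3}.$$
*If the data are drawn from $p_1$, then $t_{\rm mix}\ge\exp(L^{-5}/u)$ with probability $1-O(1/n)$.*

*Proof.* Put
$$r_1=\frac1{4Lu},\qquad r_0=\frac{r_1}{L^3}\ge\frac{L^3}4,\qquad\ell_j=\prod_ip_j(x_i)\quad(j=0,1).$$
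Let $E_0$ be the event that all precisions are at most $4r_1$. Let $E\subseteq E_0$ be the event that, in addition, some precision is at least $r_0/4$.

**Step 1: upper bounds on $W$.** We have $|\int\varphi_\theta(x)\cos(x/\sqrt u)\,dx|\le e^{-v/(2u)}$. Since $v_0\ge L^7u$, closeness gives $Z=1+O(n^{-4})$. The same argument at twice the frequency gives $\int p_0\cos^2(x/\sqrt u)\,dx\ge1/3$.

For $v\ge Lu$ it follows that $\int\varphi_\theta\,p_1/p_0\le1+1/n$. Averaging over the data, we obtain
$$\mathrm E\,\frac{W(E_0)}{\ell_0}\le e,\qquad\mathrm E\,\frac{W(E)}{\ell_0}\le en\Pr_h(1/v\ge r_0/4)\le en2^ae^{-br_0/8}.$$
By Markov's inequality, with probability $1-O(1/n)$,
$$W(E_0)\le n\ell_0,\qquad W(E)\le e^{-br_0/9}\ell_0 .\tag{11}$$

**Step 2: lower bounds on $W$.** Let $\bar p_j$ be the finite mixture close to $p_j$. The set where $\bar p_j<(1-1/n)p_j$ has $p_j$-mass at most $n^{-3}$. Also, $p_1\le2p_0$. So with probability $1-O(n^{-2})$, the data avoid both sets and lie in $[-L,L]$. Lemma 6 then gives
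$$W(\text{all variances}\ge v_0)\ge e^{-O(r_0/L)}\ell_0,\qquad W(\text{everything})\ge e^{-O(n\varepsilon^2/L)}\ell_1 .\tag{12}$$
For $|t|\le1/3$ we have $\sqrt{1+t}\le1+t/2-t^2/12$. This yields $\int\sqrt{p_0p_1}\le1-\varepsilon^2/36+O(n^{-4})$. Apply Markov's inequality to $\sqrt{\ell_0/\ell_1}$, and note that $n\varepsilon^2\ge L^3$. With probability $1-O(1/n)$,
$$\ell_1\ge e^{n\varepsilon^2/36}\ell_0 .\tag{13}$$

**Step 3: the bottleneck.** Let $r(P)=\max_{B\in P}r_B$ and $S=\{P:r(P)\le r_0\}$. Adding a point to a block increases $a_B$ by $1/2$ and increases $b_B$ by an amount in $[0,2L^2]$. Hence one step of the sampler increases each $r_B$ by a factor of at most $O(L^2)$. A new block has $r_B=O(1)$. So $r_0<r(P)\le r_1$ on $\partial S$.

If $r(P)\le r_1$, then (3) gives $\Pr(E_0\mid P)\ge1-ne^{-br_1}=1-o(1)$. In particular, $W(S)\le2W(E_0)$. By (11), (12) and (13), we get $\pi(S)=o(1)$.

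By the Paley–Zygmund inequality, a gamma variable of shape at least $1/2$ exceeds half its mean with probability at least $1/12$. Thus $\Pr(E\mid P)\ge1/13$ on $\partial S$, and
$$W(\partial S)\le13\,W(E).$$

Finally, let $P\notin S$ and choose a block with $r_B>r_0$. Since $a_B\ge br_0\ge2$, the density of its precision is increasing on $[0,r_0/2]$. As $1/v_0\le r_0/4$, this precision is at least as likely to lie in $[r_0/4,r_0/2]$ as in $[0,1/v_0]$. The parameters of different blocks are independent given $P$, so
$$W(P\notin S\text{ and all variances}\ge v_0)\le W(E).$$
With (11) and (12), this gives $W(S)\ge e^{-O(r_0/L)}\ell_0$. By (1),
$$t_{\rm mix}\ge\frac{W(S)}{4W(\partial S)}\ge e^{br_0/10}\ge\exp(L^{-5}/u).\qquad∎$$

To apply Lemma 7, we need to know that (10) is again a Gaussian mixture.

**Lemma 8.** *Let $p_0=\varphi_V*G_0$ for a probability measure $G_0$, and let $u\le V/2$. Then $p_1=\varphi_u*G_1$ for a probability measure $G_1\le3\,\varphi_{V-u}*G_0$.*

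*Proof.* Put $\zeta=V/((V-u)\sqrt u)$ and $C=\exp\big(V/(2(V-u))\big)\le e$. Completing the square gives, for every phase $\psi$,
$$\varphi_V(x)\cos(x/\sqrt u+\psi)=C\int\varphi_u(x-t)\,\varphi_{V-u}(t)\cos(\zeta t+\psi)\,dt .$$
So each translate of $\varphi_{V-u}$ in the mixing density is multiplied by a function $(1+\varepsilon C\cos(\cdot))/Z$. Since $\varepsilon C<1$ and $Z\ge2/3$, this function takes values in $[0,3]$. ∎

*Proof of Theorem 2.* Let $u=2\sigma^2$, $V=2L^7u$ and $\varepsilon=1/3$. Take
$$p_0=\tfrac12\varphi_{(-1,V)}+\tfrac12\varphi_{(1,V)}\in\mathcal M(2,V).$$
By Lemmas 8 and 3, $p_1$ agrees up to a factor $1\pm e^{-L}$ with a mixture of Gaussians of variance $\sigma^2$ on a grid of spacing $\sqrt{u/L}$. By the bound on $G_1$, the grid points farther than $\sqrt{LV}$ from $\pm1$ carry negligible weight. Delete them and normalize.

This gives a mixture $f^*$ with $O(L\sqrt{V/u})\le L^5$ components, within distance $n^{-4}$ of $p_1$. The hypotheses of Lemma 7 hold with $k_0=2$, $v_0=V$ and $k_1=L^5$. The laws of $n$ samples from $f^*$ and from $p_1$ differ by at most $n^{-3}$, so the conclusion transfers to $f^*$. ∎

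*Proof of Theorem 3.* We choose a rapidly increasing sequence $n_1<n_2<\dots$ and put
$$L_j=200\ln n_j,\qquad\sigma_j=(L_j^7/n_j)^{1/(2\beta+3)},\qquad\varepsilon_j=\sigma_j^\beta/L_j .$$
Let $\sigma_0=1$ and $p^{(0)}=\varphi_1$. Obtain $p^{(j)}$ from $p^{(j-1)}$ by (10), with $u=\sigma_j^2$ and $\varepsilon=\varepsilon_j$. We let $n_j$ grow so fast that
$$L_j\ge2^j,\qquad n_j\ge3^j,\qquad2L_j^9\sigma_j^2\le\sigma_{j-1}^3,\qquad\sum_{i>j}\varepsilon_i\le n_j^{-3}.$$

The norm $\sum_{r\le\beta}\|\psi^{(r)}\|_\infty/r!$ is submultiplicative. In this norm, the factor $p^{(j)}/p^{(j-1)}$ differs from 1 by $O(1/L_j)=O(2^{-j})$. Hence $p^{(j)}$ converges to a density $f^*$, and $f^*/\varphi_1$ has the stated properties. Moreover, $f^*/p^{(j)}=1+O(n_j^{-3})$.

By Lemma 8 and induction, $p^{(i)}=\varphi_{\sigma_i^2}*G_i$ with $G_i\le3^i\varphi_{1-\sigma_i^2}$, where $\varphi_0$ denotes the point mass at $0$. Now let $n=n_j$ and $i\in\{j-1,j\}$. Apply Lemma 3 and delete the grid points outside $[-\ln n,\ln n]$, which carry negligible weight. This shows that $p^{(i)}$ is close to $\mathcal M(L^2/\sigma_i,\sigma_i^2/2)$.

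The first hypothesis of Lemma 7 is the condition $2L^9\sigma_j^2\le\sigma_{j-1}^3$. The second holds by the choice of $\sigma_j$ and $\varepsilon_j$. So for data from $p^{(j)}$, with probability $1-O(1/n)$,
$$\ln t_{\rm mix}\ge L^{-5}\sigma_j^{-2}\ge L^{-8}n^{2/(2\beta+3)} .$$
The laws of $n$ samples from $p^{(j)}$ and from $f^*$ differ by $O(n^{-2})$, which completes the proof. ∎
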